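# The Exact Speedup of Gradient-Only Consensus in Decentralized Multi-Task Representation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the decentralized representation learning algorithm of Moothedath and Vaswani, nodes mix their gradients but never their estimates. We ask how much faster than isolated nodes a network can learn in this way. For well-conditioned tasks, we determine the best local convergence rate over all fixed mixing weights, on every graph. The speedup is controlled by minrank and orthogonal representations, which arise in zero-error information theory, and a large spectral gap does not make it large. It equals 2 on a balanced complete bipartite graph and is $\Theta(\log L)$ on a dense random graph with $L$ nodes. The algorithm's QR step caps the speedup at the clique number. Without that step, some networks of bounded clique number have speedup of order $L^{0.99}$. We also show that, with ordinary consensus weights, no fixed number of consensus rounds per iteration improves appreciably on the rate of an isolated node.

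## I. Introduction

Tasks that share a low-dimensional representation need fewer samples when they are learned together [2], [3]. Moothedath and Vaswani [1] proved that this remains true over a network with no server. Their algorithm has an unusual feature: after initialization, consensus is run only on gradients. No step pulls the nodes' estimates together. The analysis in [1] keeps their disagreement below the target accuracy $\epsilon$ by using order $\log(1/\epsilon)$ consensus rounds in every iteration, and leaves open whether this can be avoided. We study a broader question:

*If a node may only subtract a fixed combination of its own and its neighbors' gradients from its estimate, how much faster can the network learn than its nodes would alone?*

### A. Problem Setting and Notations

**Problem setting.** The network is an undirected graph $\mathcal G$ on $[L]$. Node $g$ holds a set $\mathcal S_g$ of $m$ tasks, and $T=mL$. Task $t$ has parameter $\theta_t^\star=U^\star b_t^\star$, where $U^\star\in\mathbb R^{d\times r}$ has orthonormal columns. We use sample splitting, as in [1]. In each iteration, task $t$ receives two new batches of $n$ samples,
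$$y_t=X_t\theta_t^\star,\qquad y_t'=X_t'\theta_t^\star .$$

**Assumption 1.1.** All entries of all design matrices are independent standard Gaussians. Also, $2r+2c_0\le n\le d$, where $c_0\ge10$ is the absolute constant fixed in Appendix B.

**Assumption 1.2 (Balanced nodes).** For every node $g$ and task $t$, we have $\sum_{t'\in\mathcal S_g}b_{t'}^\star b_{t'}^{\star\top}=I_r$ and $\|b_t^\star\|^2=r/m$.

Thus the condition number and the incoherence parameter of [1] both equal one. The obstructions found below are therefore caused by the network. The noise-to-signal ratio of a node's gradient turns out to be
$$\nu:=\frac r{mn}\Big(1+(d-r)\frac{n-1}{n-r-1}\Big)\asymp\frac{Ldr}{nT}.$$
We also put $\nu_-:=(1-c_0/n)\nu$.

**Preliminaries.** A real $L\times L$ matrix *fits* $\mathcal G$ if its $(g,j)$ entry vanishes whenever $g\ne j$ are nonadjacent. The *minrank* $\operatorname{minrk}(\mathcal G)$ is the least rank of a fitting matrix whose diagonal entries are all nonzero. A *correlation matrix* is a positive semidefinite matrix with unit diagonal. A *block space* is the space of all vectors in $\mathbb R^L$ that are constant on the parts of some partition of $[L]$.

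**Definition 1.3.** A *certificate of value* $s>0$ consists of a correlation matrix $\Gamma$ and a matrix $A$ fitting $\mathcal G$ such that
$$A\Gamma+\Gamma A^\top-AA^\top\succeq s\Gamma. \tag{1}$$
It is a *block certificate* if $\operatorname{range}\Gamma$ is a block space. Let $\sigma(\mathcal G)$ be the supremum of the values of all certificates, and $\sigma_{\rm QR}(\mathcal G)$ the supremum over block certificates.

Testing (1) on $y\in\ker\Gamma$ gives $A^\top y=0$. Hence every certificate satisfies
$$\operatorname{range}A\subseteq\operatorname{range}\Gamma. \tag{2}$$

**Notations.** We write $D=d-r$. The clique and chromatic numbers are $\omega$ and $\chi$, and $\mathcal G[S]$ is an induced subgraph. The all-ones vector is $\mathbf 1$, the standard basis vectors are $\mathbf e_j$, and $\operatorname{Diag}\Gamma$ is the diagonal part of $\Gamma$. For a matrix, $\|\cdot\|$ is the operator norm. For a tuple $E=(E_g)$ of matrices, $\|E\|^2=\sum_g\|E_g\|_F^2$ and $\operatorname{Gram}(E)_{gj}=\langle E_g,E_j\rangle$. The $L^p$ norm of a random quantity is $\|\cdot\|_{L^p}$.

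The letter $C$ denotes absolute constants. The letter $K$ denotes constants that may depend on the problem and the weights, but not on the iteration or the starting point.

### B. Contributions

We prove that the optimal speedup is $\sigma_{\rm QR}(\mathcal G)$ with the QR step and $\sigma(\mathcal G)$ without it. The bounds hold for every graph and every rank, and they match asymptotically when data are scarce. The converse concerns typical trajectories, so it cannot be explained by rare events that inflate a mean-square error.

We evaluate both parameters, up to constants, on the random networks simulated in [1], and we show that they can differ by a factor of nearly $L$. Finally, we prove that the $\log(1/\epsilon)$ consensus rounds of [1] are necessary for that algorithm in the local regime.

## II. Related Work

**Multi-task representation learning.** Alternating gradient descent and minimization (GDmin) was analyzed with a server in [2], [3]. A recent centralized first-order method is given in [4]. Kang and Moothedath [5] made the number of rounds per iteration independent of $\epsilon$ by exchanging estimates; see also [6]. These are upper bounds for a different algorithm. They do not determine whether exchanging estimates is necessary, or what is lost without it.

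**Consensus on gradients.** Nokleby and Bajwa [7] use enough consensus rounds to approximate the average gradient accurately. The closest update rule to ours is the all-for-all method of Even, Massoulié and Scaman [8]. They choose positive semidefinite weights from task similarities and analyze the method as SGD in lifted variables. We borrow that change of variables in Remark 1. Our problem is to optimize over all weights allowed by a given network.

Vogels, Hendrikx and Jaggi [9] measure the benefit of a topology through the contraction factor on random quadratics, for methods that average estimates. We adopt this way of measuring speedup. The use of matrix inequalities for mean-square stability under multiplicative noise is classical.

**Graph representations.** Orthogonal representations and minrank were introduced by Lovász [10] and Haemers [11] to bound Shannon capacity. Minrank also governs linear index coding [12]. Our random graph bound adapts the argument of [13], [14] to all induced subgraphs. Our separating example is the construction of Alon and Szegedy [15], supplemented by a spectral estimate. We know of no earlier connection between these notions and the rate of decentralized learning.

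## III. Decentralized Representation Learning by Gradient Exchange

### A. The Algorithm

**Algorithm 1.** Fix a matrix $M$ that fits $\mathcal G$. All nodes start from the same orthonormal $U_0$. In each iteration, node $g$ does the following.

1. Set $b_t=(X_tU^{(g)})^\dagger y_t$ for $t\in\mathcal S_g$.
2. Send $\nabla f_g=\sum_{t\in\mathcal S_g}X_t'^\top(X_t'U^{(g)}b_t-y_t')b_t^\top$ to its neighbors.
3. Form $\widetilde U^{(g)}=U^{(g)}-\frac1n\sum_jM_{gj}\nabla f_j$.
4. *With QR:* replace $U^{(g)}$ by the Q factor of $\widetilde U^{(g)}$, taking R with positive diagonal. *Without QR:* replace it by $\widetilde U^{(g)}$.

Any common convention may be used for the QR factorization of a rank-deficient matrix. The matrix $M$ includes the step size and may be nonsymmetric or have negative entries.

Using $\tau$ consensus rounds per iteration gives weights that fit the $\tau$-th power of the network. In particular, under Assumption 1.2, the iteration of [1] is the QR version with $M=0.4W^\tau$, where $W$ is its symmetric consensus matrix.

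### B. Attainable Rates

Let $Q_k^{(g)}$ be an orthonormal basis for the column span of node $g$'s $k$-th estimate, and put
$$\mathrm{err}_k^2:=\frac1L\sum_g\|(I-U^\star U^{\star\top})Q_k^{(g)}\|_F^2 .$$

**Definition 3.1.** The weights $M$ *attain* $\gamma\in(0,1)$ if, for every $\alpha>0$, there are $K,\delta_0>0$ such that every common start with $\mathrm{err}_0\le\delta_0$ satisfies
$$\mathbb P\big(\mathrm{err}_k^2\le K\gamma^k\,\mathrm{err}_0^2\ \text{ for all }k\big)\ge1-\alpha .$$
Let $\gamma^\star(\mathcal G)$ and $\gamma^\star_{\rm QR}(\mathcal G)$ be the infima of the attainable rates, over all fitting $M$, without and with QR.

This is a local linear convergence guarantee of the kind proved in [1], with weights that do not depend on the target accuracy.

## IV. Main Results and Discussion

### A. Main Result

Our main result says that the best relative decrease of the squared error per iteration is about $\sigma/\nu$.

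**Theorem 4.1.** Under Assumptions 1.1 and 1.2, every graph satisfies
$$\frac{\sigma(\mathcal G)}{\nu+L}\le1-\gamma^\star(\mathcal G)\le\frac{\sigma(\mathcal G)}{\nu_-},
\qquad
\frac{\sigma_{\rm QR}(\mathcal G)}{\nu+L}\le1-\gamma_{\rm QR}^\star(\mathcal G)\le\frac{\sigma_{\rm QR}(\mathcal G)}{\nu_-}.$$

The next theorem locates the two parameters.

**Theorem 4.2.**

(a) If a correlation matrix fits $\mathcal G$, its smallest nonzero eigenvalue is at most $\sigma(\mathcal G)$. If the nodes can be partitioned into cliques of size at least $q$, then $\sigma_{\rm QR}(\mathcal G)\ge q$.

(b) We have $\sigma_{\rm QR}(\mathcal G)\le\omega(\mathcal G)$ and
$$\sigma_{\rm QR}(\mathcal G)\le\sigma(\mathcal G)\le\max_{\emptyset\ne S\subseteq[L]}\frac{|S|}{\operatorname{minrk}(\mathcal G[S])}\le\chi(\mathcal G).$$

(c) For fixed $p\in(0,1)$, both parameters of the Erdős–Rényi graph $G(L,p)$ are $\Theta(\log L)$ with probability tending to one.

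(d) For each $a\in(0,1/3)$, there are a constant $q$ and arbitrarily large connected graphs with $\sigma_{\rm QR}\le q$ and $\sigma\ge L^{1-a}/2$.

Both parameters equal 1 on the edgeless graph. They are therefore the exact speedups over isolated nodes as $n\to\infty$ and $\nu/L\to\infty$. The latter condition means that each iteration uses $nT\ll dr$ samples.

Both equal $L$ on the complete graph. Both equal 2 on every bipartite graph with a perfect matching. This includes $K_{L/2,L/2}$, where each node hears half of the network.

Remark 2 of [1] attributes an exponential factor in its analysis to the QR step. Part (d) shows that this step can also cause a large loss in the best possible rate.

### B. Sample and Communication Complexity

The upper bounds in Theorem 4.1 hold for every $\nu$. A constant contraction per iteration therefore requires
$$nT\gtrsim\frac{L}{\sigma(\mathcal G)}\,dr .$$
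On $G(L,p)$, order $Ldr/\log L$ samples per iteration are necessary and sufficient, compared with order $dr$ under exact averaging. Sufficiency follows from Theorem 4.5 and the cliques of nearly equal size constructed in Section VI.

We next show that extra consensus rounds only postpone the loss. Choose coordinates with $U^\star=[I_r;0]$. For any $E_\circ\in\mathbb R^{D\times r}$ with $\|E_\circ\|_F=1$, define
$$U_0^\delta=\begin{bmatrix}(I-\delta^2E_\circ^\top E_\circ)^{1/2}\\ \delta E_\circ\end{bmatrix}. \tag{3}$$
This start has $\mathrm{err}_0=\delta$.

**Theorem 4.3.** Let Assumptions 1.1 and 1.2 hold.

(a) Run either version from (3) with any deterministic sequence of weights $M_0,M_1,\dots$, where $M_0$ is invertible. For all $k\ge1$ and $\epsilon>0$,
$$\limsup_{\delta\to0}\mathbb P(\mathrm{err}_k\le\epsilon\delta)\le\frac{\epsilon^2(1+1/\nu_-)^{k-1}}{\nu_-|\det M_0|^{2/L}} .$$

(b) Let $W$ be symmetric with pairwise distinct rows. For every scalar $c$ and integer $\tau\ge1$, the QR version with $M=cW^\tau$ attains no rate below $\nu_-/(\nu_-+1)$.

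Isolated nodes attain every rate above $\nu/(\nu+1)$. Thus the speedup in (b) is at most $1+O(1/n)$, however large $\tau$ is. Substituting the weights of [1] into (a) gives a finite-horizon trade-off.

**Corollary 4.4.** Let $M=0.4W^\tau$ with $W$ invertible, and let $\nu_-\ge13$. If the limit superior in Theorem 4.3(a) is at least $1/2$, then
$$\frac{k}{2\nu_-}+\tau\log\frac1{|\det W|^{1/L}}\ge\log\frac1\epsilon .$$

Hence, for fixed $W$, any run with $k\le\nu_-\log(1/\epsilon)$ needs $\tau=\Omega(\log(1/\epsilon))$. In this local sense, the first open question of [1] has a negative answer for its algorithm.

### C. Proving Theorem 4.1

The proof has two parts. A certificate yields good weights, and good weights yield a certificate.

**Theorem 4.5 (Achievability).** Given a certificate $(\Gamma,A)$ of value $s$, there are fitting weights for which the version without QR attains every $\gamma\in(1-s/(\nu+\|\Gamma\|),1)$. For a block certificate, the same holds with QR.

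**Theorem 4.6 (Converse).** If fitting weights attain $\gamma$, then there is a certificate of every value $s\in(0,\nu_-(1-\gamma))$. If they attain it with QR, the certificate can be chosen to be a block certificate.

**Proof of Theorem 4.1.** Combine these two theorems and use $\|\Gamma\|\le\operatorname{tr}\Gamma=L$. ∎

## V. Proving Theorems 4.3, 4.5 and 4.6: GDmin Iterations

We first approximate the error by a linear process and control its typical size. We then find an additional constraint that QR imposes at second order.

### A. The Linearized Iteration

Replacing $U^\star$ by $U^\star O$ and $b_t^\star$ by $O^\top b_t^\star$, for orthogonal $O$, preserves the problem. Together with rotation invariance of the designs, this lets us assume that $U^\star=[I_r;0]$ and that the top block of $U_0$ is positive semidefinite. Then $\|U_0-U^\star\|_F\le\sqrt2\,\mathrm{err}_0$. All constants below are uniform in $O$.

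Let $E_g\in\mathbb R^{D\times r}$ be the bottom block of $U^{(g)}$, and let $\Delta=\max_g\|U^{(g)}-U^\star\|_F$. With QR, $\mathrm{err}^2=\|E\|^2/L$. Without QR, the two sides differ by a factor between $(1+\Delta)^{-2}$ and $(1-\Delta)^{-2}$ when $\Delta<1$.

Split $X_t=[P_t,Z_t]$ and $X_t'=[P_t',Z_t']$ after the first $r$ columns. For $t\in\mathcal S_j$, define
$$w_t=\begin{bmatrix}-P_t^\dagger Z_tE_jb_t^\star\\E_jb_t^\star\end{bmatrix},
\qquad
\begin{bmatrix}J_j\\H_j\end{bmatrix}=\frac1n\sum_{t\in\mathcal S_j}X_t'^\top X_t'w_tb_t^{\star\top}. \tag{4}$$
Here $J_j$ is $r\times r$. Both $J_j$ and $H_j$ are linear in $E_j$. The *linear process* uses the same samples as the algorithm and evolves by
$$\bar E_g^+=\bar E_g-\sum_jM_{gj}H_j(\bar E_j). \tag{5}$$

**Lemma 5.1.** Condition on the current estimates. If $\Delta\le1/2$, then both versions satisfy
$$\big\|\tfrac1n\nabla f_j-[J_j;H_j]\big\|_{L^4}+\Big\|E_g^+-E_g+\sum_iM_{gi}H_i\Big\|_{L^2}\le K\Delta\|E\|,$$
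$$\|U_+^{(g)}-U^{(g)}\|_{L^2}\le K\|E\| .$$
For arbitrary orthonormal estimates, the QR step changes the bottom block of $\widetilde U^{(g)}$ by at most $K\|E\|^2$ in $L^2$.

The proof is in Appendix A. Start the algorithm at (3) and the linear process at $\bar E_{g,0}=E_\circ$. Induction with Lemma 5.1 shows that, for each fixed $k$ and as $\delta\to0$,
$$\Delta_k=O_{\mathbb P}(\delta),\qquad E_k/\delta\to\bar E_k\quad\text{in probability}. \tag{6}$$

For $x>0$, define the order-preserving linear map
$$\mathcal T_{M,x}(\Gamma)=(I-M)\Gamma(I-M)^\top+xM(\operatorname{Diag}\Gamma)M^\top .$$
For every invertible diagonal matrix $\Lambda$,
$$\mathcal T_{\Lambda M\Lambda^{-1},x}(\Lambda\Gamma\Lambda)=\Lambda\mathcal T_{M,x}(\Gamma)\Lambda. \tag{7}$$

The next lemma bounds the harmonic mean of the squared error by almost the same recursion that gives its mean. The loss does not depend on $L$ or on the weights.

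**Lemma 5.2.** For a deterministic start with Gram matrix $\Gamma_0$,
$$\mathbb E\operatorname{Gram}(\bar E_k)=\mathcal T_{M,\nu}^k(\Gamma_0),
\qquad
\mathbb E\|\bar E_k\|^{-2}\le\frac1{\operatorname{tr}\mathcal T_{M,\nu_-}^k(\Gamma_0)} .$$
The same holds for deterministic time-varying weights, with powers replaced by compositions.

The proof is in Appendix B. Put $\Gamma_k=\mathcal T^k_{M,\nu_-}(\mathbf 1\mathbf 1^\top)$, or the corresponding composition. By (6), Lemma 5.2 and Markov's inequality,
$$\limsup_{\delta\to0}\mathbb P(\mathrm{err}_k\le\epsilon\delta)\le\mathbb P(\|\bar E_k\|^2\le L\epsilon^2)\le\frac{L\epsilon^2}{\operatorname{tr}\Gamma_k}. \tag{8}$$

### B. The Constraint Imposed by QR

A gradient step conserves $\sum_gy_gE_g$ whenever $y^\top M=0$. The QR step perturbs this quantity, and later gradient steps cannot correct it.

**Lemma 5.3.** If $M$ attains some $\gamma<1$ with QR, then $\operatorname{range}M$ is a block space.

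*Proof.* Start from (3) with $E_\circ$ of full column rank. Fix $y$ with $y^\top M=0$, and set $\Phi_k=\sum_gy_gE_{g,k}\mathbf e_1$.

For small $\delta$, there is an event $\mathcal A$ of probability at least $0.9$ on which $\|E_k\|^2\le K\gamma^k\delta^2$ for all $k$. Only QR changes $\Phi_k$. Bound $1_{\mathcal A}$ by the indicator of this inequality at time $k$ and apply Lemma 5.1. This gives
$$\mathbb E\big[\|\Phi_{k+1}-\Phi_k\|1_{\mathcal A}\big]\le K\gamma^k\delta^2 .$$
On $\mathcal A$ we have $\Phi_k\to0$. Summing the tail and using Markov's inequality, we obtain, for every $N\ge0$,
$$\mathbb P(\|\Phi_N\|\le K\gamma^N\delta^2)\ge0.8. \tag{9}$$
Since $\Phi_0=\delta(y^\top\mathbf 1)E_\circ\mathbf e_1$, the case $N=0$ forces $y^\top\mathbf 1=0$. Thus $\Phi_0=0$.

On the first column, QR is ordinary normalization. For a unit vector $u$ and small $z$,
$$\|u-z\|^{-1}=1+u^\top z+O(\|z\|^2).$$
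Let $\zeta_{k,j}$ be the $(1,1)$ entry of $J_j$ in iteration $k$ of the linear process. Lemma 5.1 and (6) give
$$\frac{\Phi_{k+1}-\Phi_k}{\delta^2}\to\psi_k:=\sum_gy_g(M\zeta_k)_g\,\bar E_{g,k+1}\mathbf e_1$$
in probability. By (9),
$$\mathbb P(\|\psi_0+\dots+\psi_{N-1}\|\le K\gamma^N)\ge0.8. \tag{10}$$

Now negate all the matrices $P_t$ and $P_t'$ of iteration $0$. This preserves the law of the samples. It also preserves
$$X_t'w_t=(Z_t'-P_t'P_t^\dagger Z_t)E_\circ b_t^\star .$$
It therefore leaves the entire linear process unchanged, negates $\psi_0$, and leaves $\psi_1,\psi_2,\dots$ unchanged.

So (10) also holds with $-\psi_0$ in place of $\psi_0$. Both events occur with probability at least $0.6$, and together they imply $\|\psi_0\|\le K\gamma^N$. Letting $N\to\infty$ gives $\mathbb P(\psi_0=0)\ge0.6$.

Using (5) and $y^\top M=0$, we have
$$\psi_0=-\sum_{i,j}\Big(\sum_gy_gM_{gi}M_{gj}\Big)\zeta_{0,j}H_i\mathbf e_1 .$$
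The vectors $[J_j;H_j]\mathbf e_1$ are independent and have densities on $\mathbb R^d$. Indeed, every $w_t$ is nonzero, each node has a task with $b_t^{\star\top}\mathbf e_1\ne0$, and $X_t'^\top X_t'w$ has a density for fixed $w\ne0$. A nonzero polynomial in these vectors vanishes with probability zero. Hence
$$\sum_gy_gM_{gi}M_{gj}=0\quad\text{for all }i,j .$$

This holds for every $y\perp\operatorname{range}M$. So $\operatorname{range}M$ contains $\mathbf 1$ and is closed under entrywise products. By polynomial interpolation, it contains the indicator of every level set of each of its vectors. It is therefore a block space. ∎

### C. Proof of Theorem 4.5

Put $\eta=1/(\nu+\|\Gamma\|)$ and $\gamma_0=1-\eta s$. Since $\Gamma+\nu I\preceq I/\eta$, inequality (1) gives
$$\mathcal T_{\eta A,\nu}(\Gamma)=\Gamma-\eta(A\Gamma+\Gamma A^\top)+\eta^2A(\Gamma+\nu I)A^\top\preceq\gamma_0\Gamma .$$

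Choose $u\in\operatorname{range}\Gamma$ with no zero coordinate. This is possible because $\Gamma$ has unit diagonal. For a block certificate, take $u=\mathbf 1$. Set
$$\Lambda=\operatorname{diag}(u)^{-1},\qquad M=\eta\Lambda A\Lambda^{-1},\qquad\Gamma'=\Lambda\Gamma\Lambda .$$
Then $M$ fits $\mathcal G$, and $\mathcal T_{M,\nu}(\Gamma')\preceq\gamma_0\Gamma'$ by (7). By (2), the space $\mathcal V=\operatorname{range}\Gamma'$ contains $\mathbf 1$ and $\operatorname{range}M$.

Without QR, the error tuple therefore stays in $\mathcal V\otimes\mathbb R^{D\times r}$, and so does the linear process. With QR and a block certificate, the same is true. In that case, nodes in the same part have identical rows of $M$, and hence identical estimates.

Every tuple $E$ in this space satisfies $\operatorname{Gram}(E)\preceq K\|E\|^2\Gamma'$. By Lemma 5.2, the linear process started at $E$ obeys
$$\mathbb E\|\bar E_k\|^2\le K\gamma_0^k\|E\|^2. \tag{11}$$

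Fix $\gamma_0<\gamma_1<\gamma_2<\gamma$. On the same space, define
$$|E|^2=\sum_{k\ge0}\gamma_1^{-k}\,\mathbb E\|\bar E_k\|^2 .$$
This is a Euclidean norm equivalent to $\|E\|$, and $\mathbb E|\bar E_1|^2\le\gamma_1|E|^2$. By Lemma 5.1, there is $\Delta_*\in(0,1/2]$ such that the algorithm satisfies $\mathbb E|E^+|^2\le\gamma_2|E|^2$ whenever $\Delta\le\Delta_*$.

Let $k_*$ be the first time that $\Delta_k>\Delta_*$, and write $\delta=\mathrm{err}_0$. Then
$$\mathbb E\big[\|E_k\|^21_{\{k<k_*\}}\big]\le K\gamma_2^k\delta^2 .$$
By Lemma 5.1, the expected total distance traveled by the estimates up to time $k_*$ is at most $K\delta$. Thus $\mathbb P(k_*<\infty)\le K\delta$ for small $\delta$. Also,
$$\mathbb E\sum_{k<k_*}\gamma^{-k}\|E_k\|^2\le K\delta^2 .$$
Markov's inequality now gives the guarantee of Definition 3.1. ∎

**Remark 1 (Unbalanced nodes).** The explicit certificates in Theorem 4.2 all have $A=\Gamma$, and they extend beyond Assumption 1.2. Suppose only that $\Sigma_j=\sum_{t\in\mathcal S_j}b_t^\star b_t^{\star\top}$ satisfies $\kappa^{-2}I\preceq\Sigma_j\preceq I$, and that $\|b_t^\star\|^2\le\mu^2r/m$.

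Write $\Gamma=V^\top V$ with $V$ of full row rank and columns $v_j$. Parametrize $\bar E_j=\Lambda_{jj}Y^{(j)}$, where $Y^{(j)}=\sum_iv_{j,i}Y_i$. Then (5) becomes $Y^+=Y-\eta\sum_jv_j\otimes H_j(Y^{(j)})$. The single-task variance in Appendix B gives
$$\mathbb E\|Y^+\|^2\le\|Y\|^2-\big(2\eta-\eta^2(\|\Gamma\|+\mu^2\nu)\big)\sum_j\langle Y^{(j)},Y^{(j)}\Sigma_j\rangle .$$
The last sum is at least $s\kappa^{-2}\|Y\|^2$. With $\eta=1/(\|\Gamma\|+\mu^2\nu)$, we obtain (11) with $\gamma_0=1-\eta s/\kappa^2$. The rest of the proof is unchanged, because Lemma 5.1 does not use balance.

### D. Proof of Theorem 4.6

Apply Definition 3.1 with $\alpha=1/2$, and then (8) with $\epsilon^2=K\gamma^k$. This gives $\operatorname{tr}\Gamma_k\le2LK\gamma^k$ for all $k$. For $\gamma'\in(\gamma,1)$, the series
$$\widehat\Gamma=\sum_{k\ge0}(\gamma')^{-k}\Gamma_k$$
therefore converges. Its diagonal entries are at least one, and
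$$\mathcal T_{M,\nu_-}(\widehat\Gamma)=\gamma'(\widehat\Gamma-\mathbf 1\mathbf 1^\top)\preceq\gamma'\widehat\Gamma .$$

Set $\Lambda=(\operatorname{Diag}\widehat\Gamma)^{-1/2}$, $\Gamma=\Lambda\widehat\Gamma\Lambda$ and $A=\nu_-\Lambda M\Lambda^{-1}$. Then $\Gamma$ is a correlation matrix and $A$ fits $\mathcal G$. By (7),
$$A\Gamma+\Gamma A^\top-AA^\top\succeq\nu_-(1-\gamma')\Gamma+\nu_-^{-1}A\Gamma A^\top\succeq\nu_-(1-\gamma')\Gamma .$$
This proves the first claim.

Induction shows that the range of each $\Gamma_k$ lies in $\mathbb R\mathbf 1+\operatorname{range}M$. Since $\Gamma_0=\mathbf 1\mathbf 1^\top$ and $\Gamma_1\succeq\nu_-MM^\top$, this space equals $\operatorname{range}\widehat\Gamma$. With QR, it is a block space by Lemma 5.3. The diagonal of $\widehat\Gamma$ is then constant on each part, so $\Gamma$ has the same range. ∎

### E. Proof of Theorem 4.3

We use the inequality behind the information form of the Kalman filter. For $\Gamma\succ0$, put $N=\nu_-\operatorname{Diag}\Gamma$ and
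$$F=[(I-M)\Gamma^{1/2},\ MN^{1/2}],\qquad F'=[\Gamma^{-1/2},\ N^{-1/2}] .$$
Then $FF'^\top=I$. Inserting the orthogonal projector onto the row space of $F'$ gives
$$\mathcal T_{M,\nu_-}(\Gamma)=FF^\top\succeq(F'F'^\top)^{-1}=(\Gamma^{-1}+N^{-1})^{-1}.$$
Hadamard's inequality, applied to $I+N^{-1/2}\Gamma N^{-1/2}$, now yields
$$\det\mathcal T_{M,\nu_-}(\Gamma)\ge(1+1/\nu_-)^{-L}\det\Gamma$$
for every $M$. Since $\Gamma_1\succeq\nu_-M_0M_0^\top$,
$$\frac{\operatorname{tr}\Gamma_k}L\ge(\det\Gamma_k)^{1/L}\ge\nu_-|\det M_0|^{2/L}(1+1/\nu_-)^{-(k-1)} .$$
Together with (8), this proves (a).

For (b), suppose that $cW^\tau$ attains $\gamma$. By Lemma 5.3, its range is a block space, so $c\ne0$. By symmetry, this range equals $\operatorname{range}W$. The rows of $W$ are distinct, so every part is a singleton and $W$ is invertible. Apply (a) with $\epsilon^2=K\gamma^k$ and let $k\to\infty$. We obtain $\gamma(1+1/\nu_-)\ge1$. ∎

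## VI. Proving Theorem 4.2: The Graph Parameters

### A. Proving Parts (a) and (b): General Graphs

If $\Gamma$ fits $\mathcal G$, take $A=\Gamma$. Then (1) reads $\Gamma^2\succeq s\Gamma$, which holds when $s$ is the smallest nonzero eigenvalue. For a clique partition, take $\Gamma$ block diagonal with all-ones blocks. This proves (a).

For (b), consider any certificate. Write $\Gamma=V^\top V$, where $V$ has $\rho=\operatorname{rank}\Gamma$ rows and unit columns $v_j$. By (2), there are $a_j\in\mathbb R^\rho$ with $A_{gj}=\langle v_g,a_j\rangle$. Inequality (1) becomes
$$\sum_j(a_jv_j^\top+v_ja_j^\top-a_ja_j^\top)\succeq sI_\rho .$$
The trace of the $j$-th summand is $2A_{jj}-\|a_j\|^2=1-\|v_j-a_j\|^2$. It is at most one, and it is nonpositive if $A_{jj}=0$. Hence
$$s\rho\le|S|,\qquad S:=\{j:A_{jj}\ne0\}.$$
Moreover, $\rho\ge\operatorname{rank}A\ge\operatorname{minrk}(\mathcal G[S])$. An independent set gives an invertible diagonal submatrix, so $\operatorname{minrk}(\mathcal G[S])\ge|S|/\chi(\mathcal G)$ for every $S$.

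For a block certificate, $\rho$ is the number of parts, and the columns of $A$ are constant on each part. Thus every $j\in S$ is adjacent to all other nodes in its part. Each part meets $S$ in a clique, so $|S|\le\rho\,\omega(\mathcal G)$. ∎

### B. Proving Part (c): Random Graphs

**Upper bound.** An *$(l,k,z)$-matrix* is an $l\times l$ matrix of rank $k$ with $z$ nonzero entries, which has a basis of rows and a basis of columns containing at most $4kz/l$ nonzero entries in total. We use the following results.

**Proposition 6.1** ([14, Lemmas 2.2, 2.4 and 2.5]; the first and third originate in [13])**.**

1. An $l_0\times l_0$ matrix of rank $k_0$ has a principal submatrix that is an $(l,k,z)$-matrix with $k/l\le k_0/l_0$.
2. The $(l,k,z)$-matrices have at most $\binom lk^2l^{20kz/l}$ zero patterns.
3. An $l\times l$ matrix of rank $k$ with all diagonal entries nonzero has at least $l^2/(4k)$ nonzero entries.

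Put $B=200\log L/\log(1/p)$, and take $L$ large enough that $B\ge8$. Suppose that $\operatorname{minrk}(\mathcal G[S])\le|S|/B$ for some nonempty $S$. Then some $(l,k,z)$-matrix with nonzero diagonal fits an induced subgraph, where
$$k/l\le1/B,\qquad k\le l\le4z/B,\qquad z\ge B .$$
For given $(l,k,z)$, the number of choices of a vertex set and a zero pattern is at most
$$L^{l+2k+20z/B}\le L^{32z/B}=p^{-0.16z}.$$
Each choice requires at least $(z-l)/2\ge z/4$ specified edges. The probability that such an $S$ exists is therefore at most $\sum_{z\ge B}z^2p^{0.09z}=o(1)$. By part (b), $\sigma\le B$ with probability tending to one.

**Lower bound.** Let $q=\lfloor\log L/(2\log(1/p))\rfloor$. Split the nodes into $q$ groups of size $N=\lfloor L/q\rfloor$ and a remainder of size less than $q$. Regard the first group as $N$ singleton cliques, and add the other groups one at a time.

At each stage, a new node is adjacent to all of a given clique with probability at least $p^q\ge L^{-1/2}$, independently over node–clique pairs. By Hall's theorem and a union bound, a perfect matching fails to exist with probability at most
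$$2\sum_{i\ge1}N^{2i}e^{-iN/(2\sqrt L)}=o(1/L).$$
The remainder is matched in the same way, after padding with dummy nodes. We obtain a partition into cliques of sizes $q$ and $q+1$. By part (a), $\sigma_{\rm QR}\ge q$. ∎

### C. Proving Part (d): The Cost of QR

Frankl and Rödl [16] proved that there is an absolute $b\in(0,1)$ with the following property. If $4$ divides $\ell$, any subset of $\{\pm1\}^\ell$ with no orthogonal pair has at most $(2b)^\ell$ elements.

Fix such an $\ell$ with $\ell\le b^{-a\ell/4}$. For large $h$, put $L=\lfloor b^{-\ell h/2}\rfloor$ and $\rho=\ell^h\le L^a$. Following [15], set
$$v_j=\rho^{-1/2}x_{j1}\otimes\dots\otimes x_{jh},$$
where the $x_{ji}$ are independent and uniform on $\{\pm1\}^\ell$. Join two nodes when their vectors are not orthogonal. The following three properties hold with probability tending to one.

*Cliques are bounded.* The tuples belonging to a clique lie in a product of $h$ sets, each with no orthogonal pair. There are at most $2^{2^\ell h}$ such products, and each has probability at most $b^{\ell h}$. A clique of size $q$ therefore exists with probability at most
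$$2^{2^\ell h}(Lb^{\ell h})^q\le\big(2^{2^\ell}b^{\ell q/2}\big)^h .$$
This tends to zero for a sufficiently large constant $q$.

*The nonzero eigenvalues are large.* We have $\mathbb Ev_jv_j^\top=I/\rho$, so
$$\mathbb E\Big\|\sum_jv_jv_j^\top-\frac L\rho I\Big\|_F^2\le L=o(L^2/\rho^2).$$
Thus all nonzero eigenvalues of the Gram matrix lie in $[L/(2\rho),2L/\rho]$. This Gram matrix is a correlation matrix that fits the graph.

*The graph is connected.* A random sign vector is orthogonal to a given one with probability at most $3/8$. Given two nodes, each other node is therefore a common neighbor, independently, with probability at least $4^{-h}\ge1/\rho$. A union bound shows that every pair has a common neighbor.

Parts (a) and (b) now give $\sigma\ge L^{1-a}/2$ and $\sigma_{\rm QR}\le q$. ∎

## VII. Conclusions

We determined the optimal local speedup of GDmin with fixed gradient-mixing weights, both with and without QR. A large speedup requires weights of low rank that respect the network. With QR, it also requires groups of nodes that hold identical estimates.

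The exact characterization assumes balanced nodes, fresh samples and a sufficiently accurate common start. We have not quantified the size of the basin of attraction. Two questions remain: (i) what is the optimal speedup when the weights may vary in time or use past gradients, and (ii) what is the exact sample threshold when samples are reused?

## Appendix A. Proof of Lemma 5.1

Write $U=U^{(j)}=[F;E_j]$ and $p_t=(I-UU^\dagger)\theta_t^\star$. The least-squares step satisfies
$$b_t=U^\dagger\theta_t^\star+(X_tU)^\dagger X_tp_t,\qquad
Ub_t-\theta_t^\star=-p_t+U(X_tU)^\dagger X_tp_t. \tag{12}$$
Suppose $\Delta\le1/2$. The identity $\theta_t^\star=UF^{-1}b_t^\star-[0;E_jF^{-1}b_t^\star]$ gives
$$p_t=-[0;E_jb_t^\star]+O(\Delta\|E\|),\qquad U^\dagger\theta_t^\star=b_t^\star+O(\Delta).$$

The pseudo-inverse of a standard Gaussian $n\times r$ matrix has finite moments of every positive order below $n-r+1$. Hence $(X_tU)^\dagger$ and $P_t^\dagger$ are bounded in $L^{16}$, uniformly in $U$. Wedin's bound for matrices of equal rank [17] gives
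$$\|(X_tU)^\dagger-P_t^\dagger\|\le\sqrt2\,\|(X_tU)^\dagger\|\,\|P_t^\dagger\|\,\|X_t\|\,\Delta .$$

Substitute these estimates and (12) into
$$\nabla f_j=\sum_{t\in\mathcal S_j}X_t'^\top X_t'(Ub_t-\theta_t^\star)b_t^\top .$$
The leading term is $n[J_j;H_j]$. Every other term is bounded by $K\Delta\|E\|$ times at most two pseudo-inverse norms and a product of Gaussian matrix norms. Hölder's inequality proves the claimed $L^4$ bound.

In particular, the step $\Omega=\frac1n\sum_jM_{gj}\nabla f_j$ satisfies $\|\Omega\|_{L^4}\le K\|E\|$. By (12), this also holds for arbitrary orthonormal estimates, since then $\|p_t\|\le\|E_j\|\,\|b_t^\star\|$. The claims without QR follow.

For orthonormal $U^{(g)}$, the QR factors of $U^{(g)}-\Omega$ are smooth on $\|\Omega\|\le1/2$, uniformly in $U^{(g)}$. On this set, $\|R^{-1}-I\|\le K\|\Omega\|$. Writing $\widetilde E_g$ for the bottom block before QR, we get
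$$\|U_+^{(g)}-U^{(g)}\|\le K\|\Omega\|,\qquad
\|E_g^+-\widetilde E_g\|\le K\|\Omega\|(\|E\|+\|\Omega\|).$$
Both bounds also hold for $\|\Omega\|>1/2$, because the Q factor is bounded. Taking $L^2$ norms proves the remaining claims, using $\|E\|\le\sqrt L\,\Delta$. ∎

## Appendix B. Proof of Lemma 5.2

**One task.** Fix $t\in\mathcal S_j$ with $E_jb_t^\star\ne0$. Put
$$v=\frac{E_jb_t^\star}{\|E_jb_t^\star\|},\qquad w=\frac{w_t}{\|E_jb_t^\star\|},\qquad \varrho_t=X_t'w,\qquad\xi_t=\frac1nZ_t'^\top\varrho_t-v .$$
Given $w$, each $\langle x,\xi_t\rangle$ is an average of $n$ independent centered products of Gaussians.

The residual $\varrho_t$ depends on $Z_t'$ only through $Z_t'v$. Therefore
$$\xi_t=\alpha_tv+\frac{\|\varrho_t\|}{n}z_t,\qquad z_t\sim N(0,I-vv^\top), \tag{13}$$
where $\alpha_t=\langle v,\xi_t\rangle$ and $z_t$ is independent of $(\alpha_t,\varrho_t)$. The squared norm of the second term has the law of
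$$\frac{\|w\|^2\chi_n^2\chi_{D-1}^2}{n^2},\qquad\|w\|^2=1+\frac{\chi_r^2}{\chi_{n-r+1}^2},$$
with four independent chi-square variables.

We have $\mathbb E\|w\|^2=(n-1)/(n-r-1)$ and $\mathbb E\alpha_t^2=(1+\mathbb E\|w\|^2)/n$. Hence
$$\beta:=\mathbb E\|\xi_t\|^2=m\nu/r,\qquad \tfrac12\le\beta\le CD/n .$$
When $2r+20\le n\le d$, each of $\|w\|^2$, $\chi_n^2$ and $\chi_{D-1}^2$ has relative $L^4$ fluctuation at most $C/\sqrt n$. It follows that, for fixed $x$,
$$\|\langle x,\xi_t\rangle\|_{L^8}\le\frac{C\|x\|}{\sqrt n},\qquad
\big\|\|\xi_t\|^2-\beta\big\|_{L^4}\le\frac{C\beta}{\sqrt n}. \tag{14}$$

**The mean.** By Assumption 1.2,
$$H_j=E_j+\sum_{t\in\mathcal S_j}\|E_jb_t^\star\|\,\xi_tb_t^{\star\top},$$
where tasks with $E_jb_t^\star=0$ are omitted. Thus $\mathbb EH_j=E_j$ and $\mathbb E\|H_j-E_j\|_F^2=\nu\|E_j\|_F^2$. Independence across nodes proves the first claim.

**One step of the harmonic mean.** Fix the current tuple $E$, with Gram matrix $\Gamma$, and a matrix $Y\succeq0$. Let $R=\langle Y,\operatorname{Gram}(\bar E^+)\rangle$. We show that
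$$\mathbb E[1/R]\le1/\langle Y,\mathcal T_{M,\nu_-}(\Gamma)\rangle, \tag{15}$$
with the convention $1/0=\infty$.

Let $L\times L$ matrices act on the node index. Then $R=\|x-\sum_t\phi_t\|^2$, where
$$x=Y^{1/2}(I-M)E,\qquad\phi_t=c_t\otimes\xi_t,\qquad c_t=\|E_jb_t^\star\|\,(Y^{1/2}M\mathbf e_j)\otimes b_t^\star$$
for $t\in\mathcal S_j$. Put $q_t=\beta\|c_t\|^2$ and
$$q=\sum_tq_t=\nu\langle Y,M(\operatorname{Diag}\Gamma)M^\top\rangle .$$
If $q=0$, then (15) is an equality. Otherwise, scale $Y$ so that $\mathbb ER=\|x\|^2+q=1$.

Burkholder's inequality [18] implies that Hilbert-space martingale differences $d_t$ satisfy $\|\sum_td_t\|_{L^p}^2\le C_p\sum_t\|d_t\|_{L^p}^2$ for $p\ge2$. With (14), this shows that every partial sum of the $\phi_t$ has $L^8$ norm at most $C\sqrt q$.

Next, $R-1$ is the sum of the martingale differences
$$\|\phi_t\|^2-q_t-2\Big\langle x-\sum_{i<t}\phi_i,\ \phi_t\Big\rangle .$$
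By (14), $\beta\ge1/2$ and $q_t\le1$, each has $L^4$ norm at most $C\sqrt{q_t/n}$. Hence
$$\|R-1\|_{L^4}^2\le Cq/n. \tag{16}$$

We also need a negative moment. Condition on all $(\alpha_t,\varrho_t)$. By (13), the vector $x-\sum_t\phi_t$ is then Gaussian. Its covariance $\Sigma$ satisfies
$$\|\Sigma\|\le\lambda:=\sum_t\frac{\|c_t\|^2\|\varrho_t\|^2}{n^2},\qquad\operatorname{tr}\Sigma=(D-1)\lambda .$$
For $u>0$, the conditional expectation of $e^{-uR}$ is at most
$$\det(I+2u\Sigma)^{-1/2}\le(1+2u\lambda)^{-(D-1)/2},$$
by concavity of the logarithm. The right side is the Laplace transform of $\lambda\chi^2_{D-1}$. Integrating against $u^3/6$ bounds the conditional expectation of $R^{-4}$ by $C(\lambda D)^{-4}$.

Each $\|\varrho_t\|^2$ dominates a $\chi_n^2$ variable. Jensen's inequality, with weights $q_t/q$, therefore gives
$$\mathbb ER^{-4}\le C\Big(\frac{Dq}{n\beta}\Big)^{-4}\le Cq^{-4}.$$
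If $q\ge1/4$, this bounds $\mathbb ER^{-2}$ by an absolute constant.

If $q<1/4$, then $\|x\|\ge\sqrt3/2$. The event $R<1/2$ then forces $\|\sum_t\phi_t\|>0.15$, which has probability at most $Cq^4$ by the $L^8$ bound. In this case too,
$$\mathbb ER^{-2}\le4+(\mathbb ER^{-4})^{1/2}\,\mathbb P(R<1/2)^{1/2}\le C .$$

Combining this with (16) and $\mathbb ER=1$, we get
$$\mathbb E\frac1R=1+\mathbb E\frac{(R-1)^2}R\le1+\|R-1\|_{L^4}^2\|1/R\|_{L^2}\le1+\frac{c_0q}n$$
for an absolute constant $c_0\ge10$. This defines $c_0$. Since $n>c_0$,
$$\mathbb E\frac1R\le\frac1{1-c_0q/n}=\frac1{\|x\|^2+(1-c_0/n)q},$$
which is (15).

**Iteration.** The adjoint of $\mathcal T_{M,\nu_-}$ preserves positive semidefiniteness. Apply (15) conditionally at the last iteration with $Y=I$. Then apply it at the preceding iteration with $Y=\mathcal T_{M,\nu_-}^*(I)$, and continue backward. This proves the second claim. Neither claim used the fact that the weights are the same in different iterations. ∎
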